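# Feedback Optimal Online Fine-Tuning of Diffusion Models: The Exact Minimax Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained diffusion model can be fine-tuned online by querying the rewards of its own samples. For the KL-regularized objective with $d$-dimensional linear rewards, Uehara et al. (2024) proved cumulative regret $\tilde O(d\sqrt K)$ after $K$ queries, and later work obtained polylogarithmic rates. We determine the leading term exactly. With regularization weight $\alpha$ and feedback in $[0,1]$, the minimax expected regret is $(1+o(1))\frac{d}{8\alpha}\log K$ for every pre-trained model and every reward class containing the constants $0$ and $1$. Here $d$ is the dimension of the class on the feasible space, modulo constants. The upper bound carries this constant at every finite horizon and has no dependence on coverage or feature norms. It allows adversarially changing rewards, and it extends, again with the optimal constant, to feedback with only two moments.

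## 1 Introduction

Diffusion models trained on images, proteins or molecules describe which designs are feasible. Fine-tuning moves such a model toward designs of high reward, while a KL penalty keeps it near the original. When each reward value requires an experiment or a human judgment, the basic question is how much value must be lost while the reward is being learned.

Uehara et al. (2024) addressed this question with SEIKO, which alternates reward learning and optimistic fine-tuning. Their main theorem bounds regret by the sum of the widths of an uncertainty oracle. Subsequent analyses replace the widths by their squares, which gives $\tilde O(d^2/\alpha)$ for linear rewards. All of these arguments pay for a confidence band that must hold at every design simultaneously.

We keep the SEIKO update and drop the confidence band. After each query we correct the optimistic reward, and we require optimism only *in conditional expectation*. A fixed-point choice of reward and correction makes round $i$ cost $s^2d/(2\alpha i)$, where $s^2$ bounds the second moment of the feedback. The van Trees inequality shows that estimation alone forces the same total to first order.

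Our main contribution has three parts:

- a finite-horizon regret guarantee with leading constant $s^2d/(2\alpha)$, valid for changing rewards (Theorem 2);
- a finite-horizon lower bound for fixed rewards, which matches it up to iterated logarithms in the second-order term (Theorem 3);
- the exact asymptotic minimax regret for each pre-trained model and each reward class containing $0$ and $1$ (Theorem 4). In the sub-Gaussian linear setting of Uehara et al., with an intercept, it is $\frac{\sigma^2d}{2\alpha}\log K$.

## 2 Related Works

We state earlier bounds as cumulative regret in our notation.

**Fine-tuning diffusion models.** The objective, the proximal update and its linearly growing weight come from Uehara et al. (2024). Our Theorem 1 contains their regret theorem as the case with no correction.

**KL-regularized bandits.** Zhao et al. (2025) bound regret by $1/\alpha$ times an eluder dimension times a log-covering number. For linear rewards this has order $d^2\log^2K/\alpha$. Pedramfar and Ravanbakhsh (2026) give squared-width bounds for optimism and posterior sampling, again $\tilde O(d^2/\alpha)$ for linear rewards. Wang et al. (2026) remove the eluder dimension at the price of a factor $e^{2/\alpha}$. For $d+1$ arms, Ji et al. (2026) prove $\tilde O(d\log^2K/\alpha)$ and $\Omega(d\log K/\alpha)$. These results assume a fixed reward and light-tailed noise, and none identifies the leading constant. Several hold with high probability, whereas our bounds hold in expectation.

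Regularized regret is also studied in *Looking through the mirror* (NeurIPS 2026). We know that paper only from its description by Erol and Guo (2026), and have not compared statements with it.

**Information ratios and mirror descent.** Our oracle adapts the passage from Bayesian information bounds to adversarial algorithms developed by Lattimore and György (2021). It is especially close to the algorithmic beliefs of Xu and Zeevi (2023). Lemma 3 is a centered form of the linear information-ratio bound of Russo and Van Roy (2016). Prediction followed by correction is optimistic mirror descent (Rakhlin and Sridharan, 2013), and step sizes of order $1/i$ are classical under strong convexity (Hazan et al., 2007). Our part is to combine these ideas for the regularized objective without losing any constant factor, and to prove that the result is optimal.

## 3 Preliminaries

**Diffusion models.** Let $p^{\rm pre}$ be the terminal distribution of the pre-trained model and $\mathcal X_{\rm pre}$ its support. A *tilt* is a distribution whose log-density with respect to $p^{\rm pre}$ is bounded. For bounded $f$, write
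$$\pi_f\propto e^{f/\alpha}p^{\rm pre}.$$
Uehara et al. (2024, Theorem 1) show that maximizing the terminal reward $f$ minus $\alpha$ times the path-space KL divergence, over the drift and initial law, produces a diffusion with terminal distribution $\pi_f$. As they do, we treat this control problem as exactly solvable. Every model we deploy is a tilt, and the proofs use nothing else about diffusions.

**Notation.** We write $\mathbb E_pf=\mathbb E_{x\sim p}f(x)$ and $\operatorname{osc}f=\sup f-\inf f$. Logarithms are natural. All proofs are in Appendix A.

## 4 Problem Statement: Minimax Online Fine-Tuning

The learner knows $\alpha>0$, the model $p^{\rm pre}$, and a class $\mathcal F$ of measurable functions $\mathcal X_{\rm pre}\to[0,1]$. In round $i$, the environment selects $r_i\in\mathcal F$, possibly at random and using the past. The learner selects $p^{(i)}\ll p^{\rm pre}$, draws $x^{(i)}\sim p^{(i)}$, and observes $y^{(i)}$. We call the reward *fixed* if $r_i=r$ for all $i$.

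Let $\mathbb E_i$ condition on everything before the draw, including $r_i$ and $p^{(i)}$. For a known $s\ge1/2$, we assume
$$\mathbb E_i[y^{(i)}\mid x^{(i)}]=r_i(x^{(i)}),\qquad \mathbb E_i[(y^{(i)}-\tfrac12)^2\mid x^{(i)}]\le s^2. \tag{1}$$
Feedback in $[0,1]$ satisfies (1) with $s=1/2$. Noise of variance at most $\sigma^2$, including $\sigma$-sub-Gaussian noise, satisfies it with $s^2=\sigma^2+1/4$.

The value and the cumulative regret are
$$J_i(p)=\mathbb E_pr_i-\alpha\,\mathrm{KL}(p\|p^{\rm pre}),\qquad \mathrm{Reg}_K=\sup_\pi\ \mathbb E\sum_{i=1}^K\big[J_i(\pi)-J_i(p^{(i)})\big].$$
Uehara et al. report regret divided by $K$.

The *dimension* of $\mathcal F$ is
$$d=\dim\operatorname{span}(\mathcal F\cup\{1\})-1,$$
computed in $L^2(p^{\rm pre})$. We assume $d\ge1$. A linear model with $k$ features has $d\le k$.

If $d<\infty$, there is a bounded $\phi:\mathcal X_{\rm pre}\to\mathbb R^d$, with mean zero and identity covariance under $p^{\rm pre}$, such that each reward is almost everywhere affine in $\phi$. We use these affine versions, and discard the null set on which $\phi$ lies outside the support of its law.

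## 5 Algorithm

**Algorithm 1 (Fine-tuning with corrected optimism).**

**Require:** $\beta_0\ge0$ and a tilt $q^{(0)}$. Set $\beta_i=\beta_0+\alpha i$.

For $i=1,\dots,K$:

1. Choose a bounded optimistic reward $m_i$.
2. Fine-tune to obtain
$$p^{(i)}=\arg\max_p\ \mathbb E_pm_i-\alpha\,\mathrm{KL}(p\|p^{\rm pre})-\beta_{i-1}\mathrm{KL}(p\|q^{(i-1)}).$$
3. Draw $x^{(i)}\sim p^{(i)}$ and observe $y^{(i)}$.
4. Form a bounded correction $u_i$ and set $q^{(i)}\propto e^{u_i/\beta_i}p^{(i)}$.

### 5.1 Data Collection Phase (Line 3)

Every query is drawn from the model whose value is counted in the regret. The distribution $q^{(i)}$ is never sampled.

### 5.2 Reward Model Update (Lines 1 and 4)

We replace the uncertainty oracle by a requirement on conditional means.

**Definition 1 (Corrected oracle).** Let
$$e_i(x)=(r_i-m_i)(x)-\mathbb E_{p^{(i)}}[r_i-m_i]-u_i(x)+\beta_i\log\mathbb E_{p^{(i)}}e^{u_i/\beta_i}.$$
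The pair $(m_i,u_i)$ has *cost* $c_i$ if, in every admissible environment, $\mathbb E_i\,e_i(x)\le c_i$ for $p^{\rm pre}$-almost every $x$.

We give two constructions for $d<\infty$.

**Example 1 (Closed-form oracle).** Let $\mu$ and $C$ be the mean and covariance of $\phi$ under $p^{(i)}$, and put
$$k(x,x')=(\phi(x)-\mu)^\top C^{-1}(\phi(x')-\mu),$$
$$Z(x)=k(x,x^{(i)})(y^{(i)}-\tfrac12),\qquad g(x)=s^2k(x,x)/\beta_i.$$
With $\psi(t)=\log(1+t+t^2/2)$, take $m_i=0$ and
$$u_i(x)=\begin{cases}\beta_i\,\psi(Z(x)/\beta_i)+g(x)/2,&g(x)\le2,\\ 1,&g(x)>2.\end{cases}$$
This combines the usual one-sample linear bandit estimate, a variance bonus as in Bartlett et al. (2008), and the logarithmic transform of Catoni (2012).

**Example 2 (Fixed-point oracle).** Partition $\mathcal X_{\rm pre}$ into finitely many cells on which $\phi$ is nearly constant. Quantize $y^{(i)}-1/2$ to a symbol $z$. Let $\mathcal M$ be the convex set of feedback laws $M(z\mid b)$, indexed by cells $b$, that are approximately consistent with (1) and an affine reward. Appendix A.3 defines these objects precisely. Write $\mu_M(b)=\sum_z zM(z\mid b)$.

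For cell probabilities $p$ and $\bar M\in\mathcal M$, define
$$V_a(M)=\mu_M(a)-\mathbb E_{b\sim p}\mu_M(b)-\beta_i\,\mathbb E_{b\sim p}\mathrm{KL}\big(M(\cdot\mid b)\,\|\,\bar M(\cdot\mid b)\big). \tag{2}$$
We take $m_i=1/2+v(a)$ on cell $a$, where $(v,\bar M)$ solves
$$M_a=\arg\max_{M\in\mathcal M}V_a(M),\qquad v(a)=V_a(M_a),\qquad \bar M=\sum_ap(a)M_a, \tag{3}$$
and $p$ lists the cell probabilities of the model that Line 2 produces from this $m_i$. After observing $z$ in cell $b$, we set
$$u_i=\beta_i\log\frac{M_a(z\mid b)}{\bar M(z\mid b)}\quad\text{on cell }a. \tag{4}$$
Thus each cell proposes a feedback law that favors it, and is penalized for disagreeing with the average proposal. Line 4 is Bayes' rule for these proposals.

**Proposition 1 (Oracle costs).**

(a) For every $\zeta>0$, there is a discretization for which (3) has a solution and Example 2 has cost $\frac{s^2d}{2\beta_i}+\zeta$.

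(b) If $\beta_i\ge4$, Example 1 has cost $3s^2d/\beta_i$.

### 5.3 Diffusion Model Update (Line 2)

The solution of Line 2 is the tilt
$$p^{(i)}\propto e^{m_i/\beta_i}\,\{q^{(i-1)}\}^{\beta_{i-1}/\beta_i}\,\{p^{\rm pre}\}^{\alpha/\beta_i}. \tag{5}$$
With Example 1, the step from $p^{(i)}$ to $p^{(i+1)}$ is exactly one SEIKO update with terminal reward $u_i$.

**Theorem 1 (Regret decomposition).** For any reward class, any choices of $(m_i,u_i)$, and any $\pi$ with $\mathrm{KL}(\pi\|p^{\rm pre})<\infty$, every run of Algorithm 1 satisfies
$$\sum_{i=1}^K\big[J_i(\pi)-J_i(p^{(i)})\big]\le\beta_0\,\mathrm{KL}(\pi\|q^{(0)})+\sum_{i=1}^K\mathbb E_\pi e_i.$$

To recover the regret theorem of Uehara et al., take $\beta_0=0$, $u_i=0$ and $m_i=\hat r^{(i)}+\hat g^{(i)}$. On the event that $|\hat r^{(i)}-r|\le\hat g^{(i)}$, we have $e_i\le2\,\mathbb E_{p^{(i)}}\hat g^{(i)}$.

## 6 Regret Guarantees

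Define an effective horizon $n$ and a slowly varying factor $\Lambda$ by
$$n=\frac{K}{s^2\max\{d,\ d/\alpha,\ 1/\alpha^2\}},\qquad \Lambda=\begin{cases}1,&\alpha\ge1/d,\\ 1+\log(1+2/\alpha),&\alpha<1/d.\end{cases}$$

**Theorem 2 (Regret guarantee).** Let $p^{\rm pre}$ and $\alpha>0$ be arbitrary, let $d<\infty$, and assume (1). Each bound below is attained by Algorithm 1 with a suitable $(\beta_0,q^{(0)})$.

(a) With the fixed-point oracle, simultaneously for all $K$,
$$\mathrm{Reg}_K\le\frac{s^2d}{2\alpha}\big[1+\log(1+2\Lambda n)\big].$$

(b) With the fixed-point oracle and known $K$,
$$\mathrm{Reg}_K\le1+sd\sqrt{2K\log(1+2K)}.$$

(c) With the closed-form oracle and $q^{(0)}=p^{\rm pre}$, simultaneously for all $K$,
$$\mathrm{Reg}_K\le\frac{s^2d}{\alpha}\Big[16+3\log\Big(1+\frac{\alpha K}{16s^2d}\Big)\Big].$$

Part (b) retains the $\tilde O(d\sqrt K)$ rate however small $\alpha$ is. The next theorem shows that the constant and the effective horizon in part (a) are the right ones.

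**Theorem 3 (Finite-horizon lower bound).** For every finite $d$, every $\alpha>0$ and every atomless $p^{\rm pre}$, there is a linear reward class of dimension $d$ with the following property. Whenever $n\ge8$, every learner has, for some fixed reward and feedback satisfying (1),
$$\mathrm{Reg}_K\ge\frac{s^2d}{2\alpha}\big[\log n-2\log\log n-8\big].$$

For $n\ge8$, the bracket in Theorem 2(a) is at most $\log n+\log\Lambda+2$. The ratio of the two bounds therefore tends to one as $n\to\infty$, uniformly over $d$, $s$ and $\alpha\ge1/d$. For smaller $\alpha$, the same holds provided $\log\Lambda=o(\log n)$.

Theorem 3 uses particular features. Asymptotically, no special construction is needed.

**Theorem 4 (Exact minimax regret).** Fix any $p^{\rm pre}$, any $\alpha>0$, and any class $\mathcal F$ of dimension $d\le\infty$ containing the constants $0$ and $1$. Let $R_K$ be the infimum over learners of the supremum of $\mathrm{Reg}_K$ over the indicated environments.

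(a) For changing rewards under (1),
$$\lim_{K\to\infty}\frac{R_K}{\log K}=\frac{s^2d}{2\alpha}.$$

(b) If $\mathcal F$ is convex, the same limit holds for fixed rewards under (1).

(c) If $\mathcal F$ is convex, the reward is fixed, and the noise is conditionally $\sigma$-sub-Gaussian with known $\sigma>0$, the limit is $\sigma^2d/(2\alpha)$.

In each case, regret $O(\log K)$ is possible exactly when $d<\infty$. Taking $s=1/2$ gives the following.

**Corollary 1 (Linear models).** Let $\mathcal F$ consist of all $[0,1]$-valued affine functions of a bounded feature map whose covariance under $p^{\rm pre}$ has rank $d$. With feedback in $[0,1]$, the minimax regret is $(1+o(1))\frac d{8\alpha}\log K$, for both fixed and changing rewards. This includes bandits with $d+1$ arms of positive reference probability.

**Remark (Scope).** The fixed-point oracle establishes statistical optimality, and we do not claim that it can be computed efficiently. The closed-form oracle loses a factor of six in the leading term, and we assume its feature moments are exact. For sub-Gaussian noise, the finite-horizon bound has $\sigma^2+1/4$ in place of the $\sigma^2$ of Theorem 4(c).

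## 7 Conclusion

The leading cost of online KL-regularized fine-tuning is $\frac{s^2d}{2\alpha}\log K$. The pre-trained model enters only through the dimension of the reward class on its support. For convex classes, adversarial changes in the reward add nothing to this term. We leave open the exact second-order term, a high-probability version, and an efficient oracle with the optimal constant.

## References

- Bartlett, P., Dani, V., Hayes, T., Kakade, S., Rakhlin, A., and Tewari, A. (2008). High-probability regret bounds for bandit online linear optimization. *COLT*.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
- Erol, M., and Guo, C. (2026). The quadratic price of coverage in forward KL contextual bandits. arXiv:2612.33664.
- Gill, R., and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
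- Hazan, E., Agarwal, A., and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69.
- Ji, K., Zhao, Q., Zhao, H., Di, Q., and Gu, Q. (2026). Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155.
- Lattimore, T., and György, A. (2021). Mirror descent and the information ratio. arXiv:2009.12228.
- *Looking through the mirror: Minimax-optimal regularized regrets in online learning and bandits* (2026). *NeurIPS*. Cited through Erol and Guo (2026).
- Nishiyama, T., and Sason, I. (2020). On relations between the relative entropy and χ²-divergence, generalizations and applications. *Entropy* 22.
- Pedramfar, M., and Ravanbakhsh, S. (2026). The tilted sampling problem: optimism, posterior sampling, and logarithmic regret. arXiv:2610.21908.
- Rakhlin, A., and Sridharan, K. (2013). Online learning with predictable sequences. *COLT*.
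- Russo, D., and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR* 17.
- Uehara, M., Zhao, Y., Black, K., Hajiramezanali, E., Scalia, G., Diamant, N. L., Tseng, A. M., Levine, S., and Biancalani, T. (2024). Feedback efficient online fine-tuning of diffusion models. *ICML*; arXiv:2402.16359.
- Wang, Z., Hong, H., and Wang, H. (2026). When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564.
- Xu, Y., and Zeevi, A. (2023). Bayesian design principles for frequentist sequential learning. arXiv:2310.00806.
- Zhao, H., Ye, C., Xiong, W., Gu, Q., and Zhang, T. (2025). Logarithmic regret for online KL-regularized reinforcement learning. arXiv:2502.07460.

## Appendix A: Proofs

### A.1 Preliminary

Let $G(p)=\mathbb E_pf-\sum_ja_j\mathrm{KL}(p\|q_j)$, where $f$ is bounded, the $q_j$ are tilts, $a_j\ge0$, and $\beta=\sum_ja_j>0$. Expanding the logarithm of $p^*\propto e^{f/\beta}\prod_jq_j^{a_j/\beta}$ gives the Gibbs identity
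$$G(p^*)-G(\pi)=\beta\,\mathrm{KL}(\pi\|p^*). \tag{6}$$
In particular, under a fixed reward $r$, playing $p$ costs $\alpha\,\mathrm{KL}(p\|\pi_r)$.

**Lemma 1.** Let $\omega=\operatorname{osc}(f-f')/\alpha$. Then $e^{-\omega}\le d\pi_f/d\pi_{f'}\le e^\omega$ and $\mathrm{KL}(\pi_f\|\pi_{f'})\le\min\{\omega,\omega^2/2\}$.

*Proof.* With $g=(f-f')/\alpha$, the density ratio is $e^g/\mathbb E_{\pi_{f'}}e^g$, which gives the first claim. By Jensen's and Pinsker's inequalities,
$$\mathrm{KL}\le\mathbb E_{\pi_f}g-\mathbb E_{\pi_{f'}}g\le\omega\min\{1,\sqrt{\mathrm{KL}/2}\}.\qquad\square$$

The next proof uses the mixture representation of relative entropy, as in Nishiyama and Sason (2020).

**Lemma 2.** Let $P,Q$ be positive distributions on a finite subset of $\mathbb R$, each with second moment at most $S$. Then $(\mathbb E_Pz-\mathbb E_Qz)^2\le2S\,\mathrm{KL}(P\|Q)$.

*Proof.* Put $Q_t=(1-t)Q+tP$ and $F(t)=\mathrm{KL}(Q_t\|Q)$. Then $F(0)=F'(0)=0$ and $F''(t)=\sum_z(P(z)-Q(z))^2/Q_t(z)$. By Cauchy–Schwarz,
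$$(\mathbb E_Pz-\mathbb E_Qz)^2\le(\mathbb E_{Q_t}z^2)\,F''(t)\le S\,F''(t).$$
Integrate against $(1-t)\,dt$ on $[0,1]$. $\square$

**Lemma 3.** Let $a,b$ be independent with the same positive law on a finite set, and let $\phi_b\in\mathbb R^d$. Suppose each $g_a(b)$ is affine in $\phi_b$, and $\mathbb E_ag_a(b)=0$ for every $b$. Then
$$\mathbb E\,g_a(a)\le\sqrt{d\;\mathbb E\,g_a(b)^2}.$$

*Proof.* Let $\mu,C$ be the mean and covariance of $\phi_b$, and write $g_a(b)=t_a+\theta_a^\top(\phi_b-\mu)$. Then $\mathbb Et_a=\mathbb Eg_a(b)=0$ and $\mathbb E[\theta_a^\top C\theta_a]\le\mathbb Eg_a(b)^2$. Each $\phi_a-\mu$ lies in the range of $C$. With $C^+$ the pseudoinverse, Cauchy–Schwarz gives
$$\mathbb E\,\theta_a^\top(\phi_a-\mu)\le\sqrt{\mathbb E[\theta_a^\top C\theta_a]}\ \sqrt{\mathbb E[(\phi_a-\mu)^\top C^+(\phi_a-\mu)]}.$$
The last expectation equals $\operatorname{rank}C\le d$. $\square$

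### A.2 Proof of Theorem 1

Write $p=p^{(i)}$. Apply (6) to Line 2, and drop the term $-\beta_{i-1}\mathrm{KL}(p\|q^{(i-1)})\le0$. This gives
$$J_i(\pi)-J_i(p)\le(\mathbb E_\pi-\mathbb E_p)[r_i-m_i]+\beta_{i-1}\mathrm{KL}(\pi\|q^{(i-1)})-\beta_i\mathrm{KL}(\pi\|p).$$
By Line 4,
$$-\beta_i\mathrm{KL}(\pi\|p)=-\beta_i\mathrm{KL}(\pi\|q^{(i)})-\mathbb E_\pi u_i+\beta_i\log\mathbb E_pe^{u_i/\beta_i}.$$
Hence
$$J_i(\pi)-J_i(p)\le\mathbb E_\pi e_i+\beta_{i-1}\mathrm{KL}(\pi\|q^{(i-1)})-\beta_i\mathrm{KL}(\pi\|q^{(i)}).$$
Summing over $i$ proves the theorem. $\square$

### A.3 Proof of Proposition 1(a)

For use in A.8, we allow any $s>0$. We also replace the center $1/2$ in (1) and in Example 2 by any known function $c(x)$ that is affine in $\phi$. Write $\beta=\beta_i$ and fix $\varepsilon\in(0,1)$.

**Discretization.** Let $\mathcal H$ be the compact convex set of affine functions of $\phi$ bounded by $s$ in absolute value. Jensen's inequality shows that $h^*=r_i-c\in\mathcal H$. Since $\phi$ has identity covariance, the slope of every $h\in\mathcal H$ has norm at most $s$.

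Partition the space into finitely many cells on which $\phi$ has diameter at most $\varepsilon/s$, and discard the null cells. Choose a point $x_b$ in each cell $b$. Every $h\in\mathcal H$ varies by at most $\varepsilon$ on a cell.

Put $L=s^2/\varepsilon$ and $\mathcal Z=\varepsilon\mathbb Z\cap[-L,L]$. Clip $w=y^{(i)}-c(x^{(i)})$ to $[-L,L]$ and round it toward zero into $\mathcal Z$. This does not increase its absolute value, and it changes $w$ by at most $\varepsilon+w^2/L$. So the conditional mean changes by at most $2\varepsilon$.

With probability $\kappa\in(0,1)$, replace the result by a uniform element of $\mathcal Z$, where $\kappa\max\{L^2,s\}\le\varepsilon$. Call the outcome $z$. This last step changes the mean by at most $\varepsilon$ and increases the second moment by at most $\varepsilon$.

Let $\mathcal M$ consist of the kernels $M$ for which there is an $h\in\mathcal H$ such that, for all $b$ and $z$,
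$$M(z\mid b)\ge\frac{\kappa}{|\mathcal Z|},\qquad\sum_zz^2M(z\mid b)\le s^2+\varepsilon,\qquad|\mu_M(b)-h(x_b)|\le4\varepsilon. \tag{7}$$
This set is nonempty, compact and convex. It contains the true conditional law $M^*$ of $z$ given the past and the cell of $x^{(i)}$, with witness $h^*$.

**Existence.** By (5), the cell probabilities produced by $m_i=c+v$ have the form $p(a)\propto w_ae^{v(a)/\beta}$ with $w_a>0$. They are positive and continuous in $v$. The function (2) is therefore jointly continuous in $(v,\bar M,M)$ and strictly concave in $M$. Its maximizer $M_a$ is unique and continuous in $(v,\bar M)$. Moreover,
$$-2L\le V_a(\bar M)\le V_a(M_a)\le2L.$$
Thus
$$(v,\bar M)\longmapsto\Big((V_a(M_a))_a,\ \sum_ap(a)M_a\Big)$$
maps $[-2L,2L]^{\rm cells}\times\mathcal M$ continuously into itself. Brouwer's theorem gives a solution of (3). At each round there are only finitely many histories of cells and symbols, so any selection of solutions is measurable.

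**Optimism in expectation.** By (3) and (4), $\mathbb E_pe^{u_i/\beta}=1$ for every observation. Let $A_a(M)=\mu_M(a)-\mathbb E_p\mu_M$, which is linear in $M$. The derivative of $V_a$ at $M_a$ in the direction $M^*-M_a$ is nonpositive, so
$$\begin{aligned}0&\ge A_a(M^*)-A_a(M_a)-\beta\sum_{b,z}p(b)\,(M^*-M_a)(z\mid b)\log\frac{M_a(z\mid b)}{\bar M(z\mid b)}\\&=A_a(M^*)-\mathbb E_iu_i(a)-v(a).\end{aligned}$$
For $x$ in cell $a$, we have $|h^*(x)-\mu_{M^*}(a)|\le5\varepsilon$. Since $r_i-m_i=h^*-v$, it follows that
$$\mathbb E_ie_i(x)=h^*(x)-\mathbb E_{p^{(i)}}h^*-v(a)-\mathbb E_iu_i(a)+\mathbb E_pv\le\mathbb E_pv+10\varepsilon. \tag{8}$$

**Size of the optimistic reward.** Put $\delta_a=\mu_{M_a}-\mu_{\bar M}$ and $\|\delta\|^2=\mathbb E_{a,b\sim p}\,\delta_a(b)^2$. Average (2) over $a\sim p$, and use (3) and Lemma 2:
$$\mathbb E_pv\le\mathbb E_a\delta_a(a)-\frac{\beta}{2(s^2+\varepsilon)}\|\delta\|^2.$$
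Let $h_a$ be a witness for $M_a$ in (7), and set $g_a(b)=h_a(x_b)-\mathbb E_{a'\sim p}h_{a'}(x_b)$. Then $|\delta_a(b)-g_a(b)|\le8\varepsilon$. Lemma 3 and the triangle inequality give
$$\mathbb E_a\delta_a(a)\le\sqrt d\,\|\delta\|+8\varepsilon(1+\sqrt d).$$
Maximizing the resulting quadratic in $\|\delta\|$ and using (8), we obtain
$$\mathbb E_ie_i(x)\le\frac{(s^2+\varepsilon)d}{2\beta}+(18+8\sqrt d)\,\varepsilon.$$
Choose $\varepsilon$ small enough. $\square$

### A.4 Proof of Proposition 1(b)

Write $p=p^{(i)}$, $\beta=\beta_i$ and $A=r_i-\mathbb E_pr_i$. The matrix $C$ is invertible because $p$ is a tilt. Since $r_i$ is affine in $\phi$, (1) gives
$$\mathbb E_iZ(x)=A(x),\qquad\mathbb E_iZ(x)^2\le s^2k(x,x)=\beta g(x),\qquad\mathbb E_pg=s^2d/\beta.$$

The identity $(1+t+t^2/2)(1-t+t^2/2)=1+t^4/4$ implies
$$\psi(t)\ge-\log(1-t+t^2/2)\ge t-t^2/2.$$
Hence $\mathbb E_iu_i\ge A$ where $g\le2$. The same holds elsewhere because $A\le1$.

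Put $\bar g=\min\{g,2\}$. Where $g\le2$,
$$\mathbb E_ie^{u_i/\beta}\le\Big(1+\frac A\beta+\frac g{2\beta}\Big)e^{g/(2\beta)}\le e^{(A+\bar g)/\beta}.$$
The final bound also holds where $g>2$, because $A\ge-1$. By Jensen's inequality and Cauchy–Schwarz,
$$\mathbb E_ie_i(x)\le\frac\beta2\log\mathbb E_pe^{2A/\beta}+\frac\beta2\log\mathbb E_pe^{2\bar g/\beta}.$$
Hoeffding's lemma bounds the first term by $1/(4\beta)\le s^2d/\beta$. Since $2\bar g/\beta\le1$ and $e^t\le1+2t$ on $[0,1]$, the second is at most $2\,\mathbb E_pg=2s^2d/\beta$. $\square$

### A.5 Proof of Theorem 2

The supremum defining $\mathrm{Reg}_K$ is attained at $\pi_{\bar r}$, where $\bar r=K^{-1}\sum_i\mathbb Er_i$. This function is affine in $\phi$ and takes values in $[0,1]$.

For $\beta_0>0$, we have $\log(\beta_i/\beta_{i-1})>\alpha/\beta_i$. Proposition 1(a) therefore supplies cost $\frac{s^2d}{2\alpha}\log(\beta_i/\beta_{i-1})$ in round $i$. By Theorem 1, the expected regret against $\pi$ is at most
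$$\beta_0\mathrm{KL}(\pi\|q^{(0)})+\frac{s^2d}{2\alpha}\log\Big(1+\frac{\alpha K}{\beta_0}\Big). \tag{9}$$

Affine functions modulo constants form a $d$-dimensional space normed by $\operatorname{osc}$. By the volume bound, its unit ball has a $\tau$-net of size at most $(1+2/\tau)^d$. Let $q_\tau$ be the uniform mixture of $\pi_f$ over this net. It is a tilt.

**(a)** If $\alpha\ge1/d$, take $q^{(0)}=p^{\rm pre}$ and $D=\min\{\alpha^{-1},\alpha^{-2}\}$. Lemma 1 gives $\mathrm{KL}(\pi_{\bar r}\|q^{(0)})\le D$.

If $\alpha<1/d$, take $q^{(0)}=q_\alpha$ and $D=d\Lambda$. Lemma 1 gives $d\pi_{\bar r}/dq_\alpha\le e(1+2/\alpha)^d$, so again the divergence is at most $D$.

In both cases, set $\beta_0=s^2d/(2\alpha D)$. Then $\alpha K/\beta_0=2\Lambda n$, and (9) gives the claim.

**(b)** Take $q^{(0)}=q_{1/K}$, and let $f$ be a net point within $1/K$ of $\bar r$. By (6) and Lemma 1, replacing $\pi_{\bar r}$ by $\pi_f$ costs $K\alpha\,\mathrm{KL}(\pi_f\|\pi_{\bar r})\le1$. So (9) gives
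$$\mathrm{Reg}_K\le1+\beta_0d\log(1+2K)+\frac{s^2dK}{2\beta_0}.$$
Optimize over $\beta_0$.

**(c)** Take $\beta_0=16s^2d\ge4$. Combine Theorem 1 and Proposition 1(b) with $\mathrm{KL}(\pi_{\bar r}\|p^{\rm pre})\le1/\alpha$ and $\sum_i\beta_i^{-1}\le\alpha^{-1}\log(1+\alpha K/\beta_0)$. $\square$

### A.6 Proof of Theorem 3

We first prove a bound that will also be used for Theorem 4. Let $\phi$ be any bounded map into $\mathbb R^k$, and put
$$r_\theta=\tfrac12+\alpha\,\theta^\top\phi,\qquad\pi_\theta=\pi_{r_\theta}.$$
The feedback has mean $r_\theta(x)$. It is either supported on $\{1/2-s,\,1/2+s\}$ with $s\ge1/2$, or Gaussian with variance $s^2>0$. The two-point law satisfies (1), and takes values in $[0,1]$ when $s=1/2$.

Let $B$ be a box with half-widths $w_j>0$. Give its coordinates independent priors, each proportional to one arch of $\cos^2$ vanishing at the endpoints. Direct integration shows that prior $j$ has Fisher information less than $10/w_j^2$.

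**Lemma 4.** Let $\varepsilon\in(0,1)$. Suppose that $|r_\theta-1/2|\le\varepsilon/2$ and $\operatorname{Cov}_{\pi_\theta}\phi\succeq e^{-\varepsilon}I$ for all $\theta\in B$. For every learner, the Bayes regret $\rho_i=\alpha\,\mathbb E\,\mathrm{KL}(p^{(i)}\|\pi_\theta)$ of round $i$ satisfies
$$\rho_i\ge\frac{\alpha e^{-\varepsilon}k^2}{2}\Bigg[10\sum_jw_j^{-2}+\frac{\alpha^2}{s^2(1-\varepsilon^2)}\sum_{l<i}\mathbb E\|\phi(x^{(l)})\|^2\Bigg]^{-1}.$$

*Proof.* Let $\Psi(\theta)=\log\mathbb E_{p^{\rm pre}}e^{\theta^\top\phi}$. Let $\bar\theta\in B$ be the posterior mean given the learner's history, including its random seed. Then
$$\mathrm{KL}(p^{(i)}\|\pi_\theta)=\mathrm{KL}(p^{(i)}\|\pi_{\bar\theta})+(\bar\theta-\theta)^\top\mathbb E_{p^{(i)}}\phi+\Psi(\theta)-\Psi(\bar\theta).$$
The inner product has conditional mean zero, and $\nabla^2\Psi\succeq e^{-\varepsilon}I$ on $B$. Hence
$$\rho_i\ge\tfrac12\alpha e^{-\varepsilon}\,\mathbb E\|\theta-\bar\theta\|^2.$$

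We now use the van Trees argument (Gill and Levit, 1995). Let $S_j$ be the derivative in $\theta_j$ of the log joint density of $\theta$ and the history. The prior vanishes on the boundary, so integration by parts gives $\mathbb E[(\bar\theta_j-\theta_j)S_j]=1$. Summing over $j$ and applying Cauchy–Schwarz,
$$\mathbb E\|\theta-\bar\theta\|^2\ge k^2\Big/\sum_j\mathbb ES_j^2.$$

The learner's sampling rules do not depend on $\theta$. So $S_j$ is the prior score plus the scores of the successive feedback values, and these terms are orthogonal. For both feedback laws, the Fisher information about the mean is the reciprocal of the variance, and the variance is at least $s^2(1-\varepsilon^2)$. Therefore
$$\mathbb ES_j^2\le\frac{10}{w_j^2}+\frac{\alpha^2}{s^2(1-\varepsilon^2)}\sum_{l<i}\mathbb E\,\phi_j(x^{(l)})^2.\qquad\square$$

**The hard features.** Split the $d$ coordinates into $N=\max\{1,\min\{d,\lfloor1/\alpha\rfloor\}\}$ nonempty blocks of size at most $\lceil d/N\rceil$. Choose $\phi$ so that, under $p^{\rm pre}$, the blocks are independent and a block of size $t$ is uniform on the $2t$ signed coordinate vectors of length $\sqrt t$. This is possible because $p^{\rm pre}$ is atomless. Then $\phi$ has mean zero and identity covariance, and $\|\phi\|^2=d$ everywhere. Let $\mathcal F$ consist of all $[0,1]$-valued affine functions of $\phi$, and use two-point feedback.

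Put $\tau=\frac\varepsilon2\min\{1,1/\alpha\}$. Center $B$ at zero, with half-width $\tau/\sqrt t$ for coordinates in a block of size $t$. Each block contributes at most $\tau$ to $|\theta^\top\phi|$, so
$$|r_\theta-1/2|\le\alpha N\tau\le\varepsilon/2.$$
Under $\pi_\theta$ the blocks remain independent, and each has density at least $e^{-2\tau}\ge e^{-\varepsilon}$ relative to its original law. Thus $\operatorname{Cov}_{\pi_\theta}\phi\succeq e^{-\varepsilon}I$.

Let $W=\max\{d,d/\alpha,1/\alpha^2\}$. We have $\lceil d/N\rceil=d$ when $\alpha\ge1$, $\lceil d/N\rceil\le4\alpha d$ when $1/d<\alpha<1$, and $\lceil d/N\rceil=1$ when $\alpha\le1/d$. In every case,
$$\sum_jw_j^{-2}\le\frac{d\lceil d/N\rceil}{\tau^2}\le\frac{16\,d\,\alpha^2W}{\varepsilon^2}.$$

For $\varepsilon<1/2$, Lemma 4 and $e^{-\varepsilon}(1-\varepsilon^2)\ge1-2\varepsilon$ give
$$\sum_{i=1}^K\rho_i\ge(1-2\varepsilon)\frac{s^2d}{2\alpha}\sum_{i=1}^K\frac1{160s^2W/\varepsilon^2+i-1}\ge(1-2\varepsilon)\frac{s^2d}{2\alpha}\log\Big(1+\frac{\varepsilon^2n}{160}\Big).$$
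Take $\varepsilon=1/\log n$, which is less than $1/2$ for $n\ge8$, and use $2+\log160<8$. Some $\theta\in B$ has regret at least the prior average. $\square$

### A.7 Proof of Theorem 4: Lower Bounds

Fix a finite $k\le d$ and $\varepsilon\in(0,1)$. Choose $f_1,\dots,f_k\in\mathcal F$ linearly independent modulo constants. Let $\tilde f$ be the vector of these functions centered under $p^{\rm pre}$, let $\Sigma$ be its covariance, and put $\phi=\Sigma^{-1/2}\tilde f$.

For $t\in[0,\tau]^k$ with $k\tau\le1/2$, the function $1/2+t^\top\tilde f$ is a convex combination of $0,1,f_1,\dots,f_k$. It equals $r_\theta$ for $\theta=\Sigma^{1/2}t/\alpha$. These parameters form a set with nonempty interior, which therefore contains a box $B$. For small $\tau$, we have $|\theta^\top\phi|\le\frac\varepsilon2\min\{1,1/\alpha\}$ on $B$, and hence
$$e^{-\varepsilon}\le d\pi_\theta/dp^{\rm pre}\le e^\varepsilon.$$
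So Lemma 4 applies, and $\mathbb E_{\pi_\theta}\|\phi\|^2\le e^\varepsilon k$.

Let $R=\sum_{i\le K}\rho_i$ be the Bayes regret of any learner. We may assume $R\le\frac{s^2k}{2\alpha}\log K$, since otherwise the bound below already holds. Pinsker's inequality and Cauchy–Schwarz give
$$\sum_{l<i}\mathbb E\|\phi(x^{(l)})\|^2\le e^\varepsilon ki+\sup_x\|\phi(x)\|^2\sqrt{\frac{iR}{2\alpha}}.$$
For $i\ge\log^2K$, the last term and the prior information are both $o(i)$ as $K\to\infty$, uniformly over learners. For large $K$ and these $i$, the bracket in Lemma 4 is therefore at most $\alpha^2e^{2\varepsilon}ki/(s^2(1-\varepsilon^2))$. Summing,
$$R\ge e^{-3\varepsilon}(1-\varepsilon^2)\frac{s^2k}{2\alpha}\big(\log K-2\log\log K-1\big).$$

If $\mathcal F$ is convex, every $r_\theta$ belongs to $\mathcal F$. Divide by $\log K$, let $K\to\infty$, and then let $\varepsilon\to0$ and $k\uparrow d$. Two-point feedback gives the lower bound in (b). Gaussian feedback with $s=\sigma$ gives the one in (c).

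For (a), let the environment draw the $r_i$ independently from $\{0,1,f_1,\dots,f_k\}$ with mean $r_\theta$. The two-point law is affine in its mean, so the learner's observations have the same law as under the fixed reward $r_\theta$. Given $\theta$, the reward $r_i$ is independent of $p^{(i)}$, so the expected regret against $\pi_\theta$ is also the same.

When $s=1/2$, the two-point feedback lies in $\{0,1\}$. This gives the lower bound in Corollary 1 as well. $\square$

### A.8 Proof of Theorem 4: Upper Bounds

Assume $d<\infty$. Parts (a) and (b) follow from Theorem 2(a). For (c), we first learn a better center than $1/2$. Constants in this subsection may depend on everything except $K$ and $r$. Put $\ell=\log K$.

**A pilot estimator.** Let $\bar\phi=(1,\phi)$. Given $N$ queries from a model $p$ with $dp/dp^{\rm pre}\ge e^{-1/\alpha}$, define
$$\hat r(x)=\bar\phi(x)^\top\big(\mathbb E_p\bar\phi\bar\phi^\top\big)^{-1}\frac1N\sum_{j=1}^N\bar\phi(x_j)y_j.$$
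The inverted matrix is at least $e^{-1/\alpha}I$. Each coordinate of $\bar\phi(x_j)y_j-\mathbb E_p[\bar\phi r]$ is a sub-Gaussian martingale difference with a bounded parameter. The Chernoff bound and a union bound give
$$\mathbb P(\|\hat r-r\|_\infty>t)\le Ce^{-Nt^2/C}. \tag{10}$$

**Phase 1.** Play $p^{\rm pre}$ for $\lceil\ell^{3/4}\rceil$ rounds, each of which costs at most one. Let $f$ be the pilot estimate clipped to $[0,1]$. By (10), $\mathbb E\|f-r\|_\infty^2=O(\ell^{-3/4})$.

**Phase 2.** Play $\pi_f$ for $\lceil\ell^{3/2}\rceil$ rounds. By Lemma 1, each costs at most $2\|f-r\|_\infty^2/\alpha$, for an expected total of $O(\ell^{3/4})$. Let $c$ be the pilot estimate from these rounds, with its coefficients rounded to multiples of $1/K$ so that it takes countably many values. By (10), the event
$$\mathcal E=\{\|c-r\|_\infty\le\ell^{-1/8}\}$$
fails with probability $o(K^{-2})$.

**Phase 3.** Run Algorithm 1 with $\beta_0=0$ and the oracle of A.3, using center $c$, second-moment bound $s^2=\sigma^2+\ell^{-1/4}$, and $\zeta=2^{-i}$ in round $i$. On $\mathcal E$ this moment bound is valid. By Theorem 1, the conditional expected regret of the phase is then at most
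$$\frac{(\sigma^2+\ell^{-1/4})d}{2\alpha}(1+\ell)+1.$$

To control the failure event, switch permanently to $p^{\rm pre}$ if the algorithm ever proposes a model $p$ with $\alpha\,\mathrm{KL}(p\|p^{\rm pre})>K+1$. Playing that model would cost at least $K$, whereas all remaining plays of $p^{\rm pre}$ cost at most $K$ together. Every round has nonnegative regret, so the switch never increases the total. It also bounds the total by $K(K+2)$ on every run. The failure event therefore contributes $o(1)$.

Adding the three phases gives, uniformly in $r$ and the noise law,
$$\mathrm{Reg}_K\le\frac{\sigma^2d}{2\alpha}\log K+O(\log^{3/4}K).\qquad\square$$
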